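# Exact Inner Alignment of Finite-Sample AI Agents: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the principal-agent model of inner alignment, a *selector* (a training process) chooses the utility function of an *actor* (an AI agent), and often prefers a proxy to its own goal. I ask whether humans can design the actor so that the true goal is the selector's unique optimum. The actor has finitely many actions and learns its environment from a bounded number of samples. Utility functions form a finite-dimensional space, and expected utilities are polynomial in the unknown probabilities, as in any finite causal model. The answer is determined by the space of directions in which the actor can move the outcome in *every* nondegenerate environment. If this space contains all relevant directions, some design achieves exact alignment for every goal, even from one nondegenerate training environment. If it is a nonzero proper subspace, a sufficiently varied training set gives exact alignment for all but an arbitrarily small fraction of goals, and no design makes that fraction zero. If it is zero, every piecewise analytic design fails to achieve exact alignment for almost every goal and training set. In well-conditioned environments the aligned designs obtain a fraction $1-\delta$ of the first-best gain from $O(\delta^{-2})$ samples, with polynomial dependence on the other parameters.

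# Contents

1. Introduction
2. The Main Idea
3. The Model
4. Toy Example Problems
5. Results
6. Conclusion
7. Appendix

# 1 Introduction

Van Merwijk (2019) models the creation of an AI agent as a game between two machines. Humans give a utility function $U_S$ to a *selector*. The selector gives a utility function $U_A$ to an *actor*, which then makes the decisions. Since the actor understands its environment imperfectly, the selector can gain by choosing $U_A\neq U_S$. The result is an agent that performs well in training and pursues the wrong goal afterwards. This is a form of the inner alignment problem (Hubinger, van Merwijk, Mikulik, Skalse & Garrabrant, 2019).

Consider a self-driving car that chooses between braking and swerving by running a thousand simulations of each. Collisions are too rare to be estimated well from these simulations, while skids are common. If skids happen to predict collisions on the training roads, the selector does better by making the car care about skids. On other roads this may be a dangerous thing to care about.

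Van Merwijk studies one kind of actor, an expected utility maximizer with fixed beliefs. He derives an optimal proxy under an assumption called *uniform control*. He also shows that, even with complete information, making the true ranking of outcomes uniquely optimal takes nearly as many training situations as there are outcomes. But humans choose how the actor turns goals and data into decisions. The question behind his analysis is therefore the following.

> Is there any way to build an imperfectly informed actor so that the selector's unique best choice is to give it the true goal?

I answer this question for actors that learn from a bounded number of samples. In a given environment, the actor can move the distribution of outcomes in a certain linear space of directions. Let $W$ be the span of these spaces over all environments. Let $L$ be their intersection over all nondegenerate environments. I call $L$ the *uniformly controlled space*. Draw a goal and sufficiently many training environments at random. There are three cases.

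1. If $L=W$, some design is exactly aligned with probability one.
2. If $0\ne L\ne W$, this probability can be brought arbitrarily close to one, but no design attains one.
3. If $L=0$, this probability is zero for every design that depends piecewise analytically on the goal, however many samples it uses.

A linear version of uniform control thus decides whether exact alignment is possible. One uniformly controlled direction separates "almost never" from "nearly always", and the actor does not need to know in advance how to move in that direction. The designs in the first two cases do not depend on the training distribution, and their statistical error has the usual order $N^{-1/2}$ in the sample size $N$.

Section 2 discusses earlier work and the ideas of the proofs. Section 3 gives the model and section 4 gives examples. Section 5 states the results and shows how to read the three cases from causal diagrams. Section 6 concludes. Longer proofs are in the appendix.

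# 2 The Main Idea

## 2.1 Existing work: Proxy Goals and Truthful Mechanisms

It is well known that a limited agent may be best served by a utility function different from its designer's. This appears in evolutionary economics (Samuelson & Swinkels, 2006), in reinforcement learning (Sorg, Singh & Lewis, 2010), and in the alignment of language models (Wang et al., 2026). These papers fix a kind of agent and optimize its reward. Dube (2026) considers an arbitrary fixed delegate, and shows that honest instructions are optimal exactly when they produce the best action to which the delegate can be steered. My question is whether a *learning* delegate can have this property strictly, in all environments at once.

Formally this is mechanism design without money, with the selector as the strategic agent. When the consequences of actions are known, a utility function can be elicited by maximizing it over a smooth, strictly convex set of lotteries (Feige & Tennenholtz, 2010). The difficulty here is that the lotteries are known only through samples.

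The closest technical work is by Dughmi, Hartline, Kleinberg & Niazadeh (2017). They observe that choosing the best sample mean invites misreporting. They restore exact truthfulness using monetary payments and an unbounded random number of samples. For $k$ options and error $\delta$, their bound on the expected number is $O(k^2(\log k/\delta)^5)$. Babaioff, Kleinberg & Slivkins (2013) study a related bandit problem, also with payments. Our actor has no money and a hard limit on samples. When money is available, the construction below improves the sample bound of Dughmi et al. to $O(k\log k/\delta^2)$ in the worst case (appendix B).

Several tools are borrowed. Truthfulness through convex potentials goes back to Savage (1971) and Rochet (1987). Kong (2020) uses determinants to obtain exact incentives from finitely many samples in peer prediction, and Aznag et al. (2026) apply the Nullstellensatz to the polynomials that arise there. Lemma 5 adapts the differencing argument behind the Darmois–Skitovich theorem (Kagan, Linnik & Rao, 1973). Uniform dithering, and the fact that choice probabilities are the gradient of an expected maximum, are standard in signal processing and discrete choice respectively.

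## 2.2 Uniform Control as a Currency

The selector has two reasons to distort the goal of a learning actor. It can make the actor's estimates less noisy, and it can exaggerate the differences between actions.

We remove the first reason by adding noise in such a way that the actor's choice probabilities depend only on expected utilities. We remove the second by charging a price for exaggeration. Since there is no money, the actor collects this price by slightly moving the outcome in a direction in $L$.

The price must be exactly right, although the actor does not know the effects of its actions. Finding the required mixture of actions means inverting an unknown matrix, and an inverse cannot in general be estimated without bias. However, the inverse times a suitable determinant is a polynomial, which can be estimated without bias. We scale the actor's entire response by that determinant. A common positive factor does not change the selector's optimum.

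The negative results rest on a different observation. If the true goal is always optimal, then the actor's average effect in an environment must ignore the parts of the goal that it cannot influence there. Which parts these are varies with the environment. But with finitely many signals, the actor's effect in one environment is a linear combination of its effects in finitely many others. When $L=0$, these two facts force the actor to ignore its goal altogether.

# 3 The Model

## 3.1 The basic model

The actor has a set $A$ of $k\ge2$ actions. An *environment* $e=(e_1,\dots,e_J)$ is a list of full-support probability distributions on finite sets $Z_1,\dots,Z_J$. Write $\mathcal E$ for the set of environments, $\bar{\mathcal E}$ for its closure, and $r=\sum_j|Z_j|$.

A utility function is a vector $u\in\mathbb R^d$. The expected utility of action $a$ is $u\cdot p_a(e)$, where $p_a$ is a polynomial map of degree at most $D$, with $D\ge1$.

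In the main application, the $e_j$ are the unknown conditional distributions of a causal model, and $p_a(e)$ is the distribution of the outcome under action $a$. Then $u$ ranges over all utility functions on outcomes. Alternatively, $p_a(e)$ can list the expectations of some features, and utility is linear in those features.

Let $Q_e$ be the $d\times k$ matrix with columns $p_a(e)-\frac1k\sum_b p_b(e)$. Let $W_e$ be its column space and $W=\sum_eW_e$. We assume $W\neq0$, and choose units so that $\|Q_e\|\le1$ in operator norm. Components of $u$ orthogonal to $W$ do not affect preferences over actions, and neither does the scale of $u$. A *goal* is therefore a point of the unit sphere $\mathcal U$ of $W$.

An *observation* consists of one independent draw from each $e_j$. The actor's signal $\theta$ consists of $N$ independent observations.

**Definition 1** (Design)**.** *A design consists of a sample size $N\ge1$ and a Borel map $\pi$ that assigns a distribution $\pi(v,\theta)$ on $A$ to each goal $v$ and signal $\theta$. Its effect in environment $e$ is*
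$$M_e(v)=Q_e\,\mathbb E_e[\pi(v,\theta)].$$

Thus $u\cdot M_e(v)$ is the gain over a uniformly random action, measured by $u$, when the actor has goal $v$. The first-best gain is $\max_a(Q_e^\top u)_a$. For a *training distribution* $\mu$ on $\mathcal E$, put $M_\mu=\int M_e\,d\mu$.

> **Stage 0.** The human fixes a design.
>
> **Stage 1.** The selector has a goal $u=U_S$ and a training distribution $\mu$. It chooses $v=U_A$ to maximize $u\cdot M_\mu(v)$.
>
> **Stage 2.** The actor enters an environment, possibly outside the support of $\mu$, observes $\theta$, and acts according to $\pi(v,\theta)$.

**Definition 2** (Exact alignment)**.** *A goal $u$ is optimal under $\mu$ if $u\cdot M_\mu(u)\ge u\cdot M_\mu(v)$ for all goals $v$. We have exact alignment at $(u,\mu)$ if the inequality is strict for all $v\neq u$.*

## 3.2 Informational assumptions

The design may depend on the maps $p_a$, but not on $u$ or $\mu$. It receives a goal, without a scale or additive constant, since either of these could be used to encode the whole training distribution. Any adaptive experiment with at most $N$ draws from each $e_j$ is covered, because the actor can consult $\theta$ adaptively.

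One result needs a regularity condition.

**Definition 3** (Tame design)**.** *A design is tame if the maps $v\mapsto\pi(v,\theta)$ are real analytic on an open subset of $\mathcal U$ of full measure.*

This includes expected utility maximizers that break ties uniformly, softmax rules, and finite neural networks with ReLU or analytic activations.

## 3.3 Some preliminary definitions and results

Let $\rho$ be the maximal rank of $Q_e$, and let $s(e)$ be its $\rho$-th largest singular value. An environment is *nondegenerate* if $s(e)>0$. Almost every environment is nondegenerate, since a nonzero polynomial vanishes only on a null set.

**Definition 4** (Uniformly controlled space)**.**
$$L=\bigcap_{e\text{ nondegenerate}}W_e.$$
*We write $u_L$ for the orthogonal projection of $u$ on $L$.*

Van Merwijk's uniform control requires the same attainable outcomes in all situations. The condition $L=W$ requires only the same attainable directions.

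**Definition 5** (Spanning)**.** *A training distribution is spanning if, for each nonzero $z\in W$, it gives positive probability to nondegenerate environments with $Q_e^\top z\ne0$.*

This says that every relevant part of the goal sometimes matters in training.

**Lemma 1.** *(a) If $x\in W\setminus L$, then almost every $e$ is nondegenerate and has $x\notin W_e$.*

*(b) If $L=W$, every $\mu$ that gives positive probability to nondegenerate environments is spanning.*

*(c) If $m\ge\dim W-\rho+1$, the uniform distribution on almost every list of $m$ environments is spanning.*

*Proof.* For (a), some nondegenerate $e$ has $x\notin W_e$. So some minor of order $\rho+1$ of $[Q_e\mid x]$ is a nonzero polynomial, and the claim holds wherever it does not vanish. Part (b) is immediate. For (c), $Q_e^\top z$ is a nonzero polynomial for each nonzero $z\in W$. Hence the first environment almost surely contributes $\rho$ dimensions, and each later one almost surely enlarges the span until it equals $W$. □

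**Definition 6** (Alignment probability)**.** *Draw a goal $u$ and $m$ environments independently and uniformly, and let $\mu$ be uniform on those environments. Then $\mathrm{Al}_m(\pi)$ is the probability of exact alignment at $(u,\mu)$.*

The event in question is the complement of a projection of a Borel set, so it is Lebesgue measurable.

# 4 Toy Example Problems

The first example shows that more data need not remove the problem.

**Example 1.** There are two actions, whose outcome distributions are unknown. In the single training environment they are $p$ and $q$, and $u\cdot p>u\cdot q$. The actor picks the action with the higher sample mean of $v$, breaking ties uniformly.

*Solution.* Let $z$ be the vector of outcome counts for the first action minus that for the second. The actor follows the sign of $v\cdot z$. Exchanging the two samples shows that
$$\mathbb P(z)/\mathbb P(-z)=\exp\big(z\cdot\log(p/q)\big).$$
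The selector wants the first action to be chosen at the likelier member of each pair $\{z,-z\}$. So the goal $v$ defined by $\log(p/q)$ is optimal for every $N$. If $u\ne v$, some integer vector $z$ with sum zero has $u\cdot z<0<v\cdot z$, so $u$ is strictly suboptimal for all large $N$. □

As in Holmström (1979), the principal rewards evidence. The optimal goal here does not depend on $u$, except through the action that $u$ prefers.

**Example 2.** Take the causal chain $A\to X\to Y$ with values in $\{-1,1\}$. Each link multiplies its input by an independent random sign. The means $b_1,b_2$ of these signs are unknown. Utility is linear in $X$ and $Y$.

*Solution.* We have $p_a(e)=a(b_1,b_1b_2)$. For $b_1\ne0$, the space $W_e$ is the line through $(1,b_2)$. This line turns as $b_2$ varies, so $W=\mathbb R^2$ and $L=0$. □

**Example 3.** Add to example 2 a second sub-action, with a link of unknown strength to a new variable $Z$, such as fuel use. Utility is linear in $X,Y,Z$.

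*Solution.* In nondegenerate environments, $W_e$ is spanned by $(1,b_2,0)$ and $(0,0,1)$. So $L$ is the $Z$-axis. □

The variable $Z$ has no causal connection with $X$ or $Y$. Nevertheless, adding it will allow the trade-off between $X$ and $Y$ to be transmitted exactly.

# 5 Results

## 5.1 Main result: A trichotomy

**Theorem 1** (Trichotomy)**.** *Let $m\ge\dim W-\rho+1$.*

1. *If $L=W$, some tame design has $\mathrm{Al}_m=1$.*
2. *If $0\ne L\ne W$, tame designs have $\mathrm{Al}_m$ arbitrarily close to $1$, but no design, tame or not, has $\mathrm{Al}_m=1$.*
3. *If $L=0$, every tame design has $\mathrm{Al}_m=0$.*

The positive statements follow from a stronger result, which also shows that the aligned actor can be competent.

**Intuition** (for theorem 2)**.** The actor nearly maximizes its goal. It reserves a little probability for adjusting the outcome within $L$. In each environment separately, these adjustments outweigh whatever the selector could gain from a proxy. The design therefore needs no knowledge of how the training distribution weights the environments.

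**Theorem 2** (Aligned design)**.** *Suppose $L\ne0$, and let $\varepsilon,\sigma,\delta\in(0,1]$. There is a tame design with the following properties for every goal $u$ with $|u_L|\ge\varepsilon$.*

*(a) The goal $u$ is optimal under every training distribution, and alignment is exact under every spanning one.*

*(b) In every environment with $s(e)\ge\sigma$, the actor with goal $u$ obtains at least $1-\delta$ times the first-best gain.*

*For an absolute constant $C$, the sample size satisfies*
$$N\le CrD^4\left[\frac{k^5}{(\varepsilon\sigma\delta)^2}+\frac k\delta\left(\frac{\rho\log(2\rho/\delta)}{\sigma^2}\right)^4\right].$$

**Remark.** If $L=W$, we take $\varepsilon=1$ and every goal is covered. One nondegenerate training environment then makes the selector pass on its exact goal. The guarantee in (b) applies to all environments with $s(e)\geq\sigma$, including those that the selector never considered.

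In this case the selector does not have to optimize perfectly or globally.

**Proposition 1** (Imperfect selectors)**.** *Suppose $L=W$, and use the design of theorem 2 with $\varepsilon=1$. For an absolute constant $c>0$,*
$$u\cdot M_\mu(u)-u\cdot M_\mu(v)\ge c\,\frac{\sigma\delta}{k}\,\mu\{e:s(e)\ge\sigma\}\,|u-v|^2.$$
*If $\mu$ is spanning and $v\neq\pm u$, the selector's payoff strictly increases along the shortest arc from $v$ to $u$.*

## 5.2 Illustrating the trichotomy

We first allow all utility functions on a finite outcome set $O$, as van Merwijk does.

**Proposition 2.** *(a) Suppose each action has its own unknown distribution on $O$. Then $L=W$ if $k\ge|O|$, and $L=0$ otherwise.*

*(b) Suppose outcomes come from a causal diagram that contains a variable $Y$ with at least two values, no children, and no action among its parents. If each conditional distribution of $Y$ is a separate unknown $e_j$, then $L=0$.*

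So with unrestricted utility functions, one uncertain indirect consequence of this kind puts us in the third case.

For additive models there is a complete graphical criterion. Take an acyclic diagram of sub-actions and outcome variables with values in $\{-1,1\}$, where sub-actions have no parents. Each link carries an independent random sign with unknown mean. Each outcome variable picks a parent uniformly at random and multiplies its value by the sign on that link. An outcome variable without parents is a fair coin.

Utility is linear in a nonempty set $T$ of outcome variables, each reachable from some sub-action. For $T'\subseteq T$, let $\nu(T')$ be the largest number of vertex-disjoint directed paths from the sub-actions to $T'$. Call $t\in T$ *essential* if $\nu(T\setminus\{t\})<\nu(T)$.

**Proposition 3.** *In this model $W=\mathbb R^T$, and $L$ is spanned by the coordinate vectors of the essential variables. The three cases of theorem 1 therefore occur when all, some but not all, or none of the variables in $T$ are essential.*

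## 5.3 Impossibility

**Theorem 3** (Rigidity)**.** *(a) Take any design for which almost every goal is optimal in every single training environment. Then $M_e(v)-M_e(v')\in L$ for all $e,v,v'$. If $L\ne W$, then for almost every goal there is no training distribution with exact alignment.*

*(b) Suppose $L=0$ and the design is tame. For almost every goal $u$, one of the following holds:*

- *There is a neighborhood of $u$ on which every $M_e$ is constant.*
- *There is a nonzero polynomial map $\psi_u:\mathcal E\to W$ such that $u$ is optimal under $\mu$ only if $\int\psi_u\,d\mu=0$.*

**Remark.** Part (b) says that either the actor ignores small changes in its goal, or the true goal is optimal only when the training distribution satisfies an exact equation.

**Remark.** One might let the selector also choose the actor's prior, or its whole algorithm, from a countable list of tame designs. This does not help when $L=0$. If an optimal choice exists and all optimal choices use the true goal, then alignment is exact for some design on the list. A countable union of null events is null.

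The last result measures the temptation to use a proxy.

**Theorem 4** (Gain from proxies)**.** *Suppose $L\ne W$. There are an environment $e^0$ and a constant $c>0$, depending only on the model, with the following property. If a design with sample size $N$ obtains at least half the first-best gain in $e^0$ for every goal, then for some $u,v,e$,*
$$u\cdot M_e(v)-u\cdot M_e(u)\ge c/\sqrt N.$$

**Remark.** This order is sharp. An actor that maximizes against the empirical environment loses $O(N^{-1/2})$ relative to the first-best, because $Q_e$ is Lipschitz in $e$. No proxy can recover more than that loss. So for competent designs the best worst-case gain from proxies has the same order as the statistical error when $L\ne W$, whereas theorem 2 makes it zero when $L=W$.

# 6 Conclusion

For actors with bounded samples, the possibility of exact inner alignment is decided by the uniformly controlled space. If it is zero, no tame design succeeds except on a null set. If it is nonzero, the actor can use it as a currency, and the selector can be made to prefer the true goal strictly. This suggests two ways for humans to intervene. They can restrict the variables on which goals are defined, or they can give the actor independent control over one variable that the true goal values.

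The scope of these conclusions is limited in three ways. First, the negative results concern exact alignment under a hard sample bound, and do not exclude approximate alignment. Second, the positive results assume that the selector cannot rewrite the design and that the actor can sample each unknown mechanism. Third, the bounds count samples and are polynomial in the number of actions, which may itself be large. I make no claim about running time.

# 7 Appendix

# Appendix A: Proofs and Results

## A. Section 5.1 (aligned designs)

In this part $C$ denotes an absolute constant that may change between occurrences. For a function on $\bar{\mathcal E}$, the norm $\|f\|$ is the supremum norm.

**Lemma 2** (Unbiased estimation)**.** *Let $K\geq1$, $\eta\in(0,1]$ and $N\ge4K^4r/\eta$. Every polynomial $f$ of degree at most $K$ has an unbiased estimator $\hat f$ from $N$ observations, linear in $f$, such that always*
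$$|\hat f-f(\hat e)|\le\eta\|f\|,$$
*where $\hat e\in\bar{\mathcal E}$ is the empirical environment.*

*Proof.* Markov's polynomial inequality states that a polynomial $P$ of degree at most $K$ on $[0,1]$ has $\max|P'|\le2K^2\max|P|$. Applied to segments, it gives $|\partial_{x'-x}f(x)|\le2K^2\|f\|$ for $x,x'\in\bar{\mathcal E}$.

For a tangent vector $h=(h_1,\dots,h_J)$, put $|h|_*=\max_j|h_j|_1/2$. If $|h|_*\le1$, then $h$ is a difference of two points of $\bar{\mathcal E}$. Hence $\|\partial_hf\|\le4K^2|h|_*\|f\|$, and so $\|\partial_h^2f\|\le16K^4|h|_*^2\|f\|$. By Cauchy–Schwarz,
$$\mathbb E_e|\hat e-e|_*^2\le\tfrac14\sum_j|Z_j|\,\mathbb E_e|\hat e_j-e_j|^2\le\frac r{4N}.$$

Define $Bf(e)=\mathbb E_ef(\hat e)$. Multinomial moments of order at most $K$ are polynomials of degree at most $K$, so $B$ maps our space of polynomials to itself. Taylor's theorem gives $\|B-I\|\le2K^4r/N\le\eta/2$. Thus $B$ is invertible and $\|B^{-1}-I\|\le\eta$. Take $\hat f=(B^{-1}f)(\hat e)$. □

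**Lemma 3** (Steering without knowing the environment)**.** *For each integer $\ell\ge1$ there are polynomial maps $\chi:\bar{\mathcal E}\to[0,1]$ and $G:\bar{\mathcal E}\to\mathbb R^{k\times d}$, of degree at most $2D\rho\ell$, with $\|G_e\|\le\sqrt2/\sigma$ throughout. For $e\in\mathcal E$ they satisfy:*

*(a) $\chi(e)>0$ exactly when $e$ is nondegenerate;*

*(b) $\chi(e)\ge1-\rho\exp(-\ell\sigma^2/8)$ if $s(e)\ge\sigma$;*

*(c) $Q_eG_ex=\chi(e)x$ for all $x\in L$.*

*Proof.* Let $\varphi(t)=\mathbb P[\mathrm{Bin}(\ell,t)\ge\ell\sigma^2/2]$. This polynomial vanishes at $0$ and is positive on $(0,1]$. Markov's inequality for random variables gives $\varphi(t)\le\min(1,2t/\sigma^2)$. The Chernoff bound gives $\varphi(t)\ge1-\exp(-\ell\sigma^2/8)$ for $t\ge\sigma^2$.

Write $Q=Q_e$, with largest singular values $s_1\geq\dots\geq s_\rho$. Put $\tilde\varphi(t)=\varphi(t)/t$ and $\Phi=\varphi(QQ^\top)$. Let $c_j$ be the $j$-th elementary symmetric function of the eigenvalues of $\Phi$, which is a polynomial of degree $j$ in its entries. Define
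$$\chi=c_\rho=\prod_{i\le\rho}\varphi(s_i^2),\qquad G=Q^\top\tilde\varphi(QQ^\top)\sum_{j=0}^{\rho-1}(-1)^jc_{\rho-1-j}\Phi^j.$$
The degree bound, (a) and (b) follow.

On the $i$-th left singular vector, for $i\le\rho$, the sum acts as multiplication by $\prod_{j\le\rho,\,j\ne i}\varphi(s_j^2)$. Also $G$ vanishes on $\ker Q^\top$. Hence $G=\chi Q^+$, where $Q^+$ is the pseudoinverse. If $s_\rho=0$, both $G$ and $\chi$ vanish. Otherwise
$$\|G\|\le\varphi(s_\rho^2)/s_\rho\le\min(1/s_\rho,\,2s_\rho/\sigma^2)\le\sqrt2/\sigma.$$
Finally, $QQ^+$ projects on $W_e$, which contains $L$ when $e$ is nondegenerate. This gives (c). □

**Lemma 4** (Dithered medians)**.** *Let $n=2j+1$. Let $X_{a,i}\in[-1,1]$, for $a\in A$ and $i\le n+1$, be independent with $\mathbb EX_{a,i}=g_a$. There are polynomials $H_0(g)$, $\hat q(X)\in\mathbb R^k$ and $\hat R_0(X)$, depending only on $n$ and $k$, such that for all $g\in[-1,1]^k$:*

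*(a) $\hat q\ge0$, $\sum_a\hat q_a\le1$, and $\mathbb E\hat q=\nabla H_0(g)$;*

*(b) $\nabla^2H_0(g)\succeq-n\exp(-n/72)\,I$;*

*(c) $|\hat R_0|\le Ck/\sqrt n$ and $\mathbb E\hat R_0=H_0(g)-g\cdot\nabla H_0(g)$;*

*(d) $H_0(g)\ge\max_ag_a-C/\sqrt n$ and $g\cdot\nabla H_0(g)\ge\max_ag_a-C\sqrt{\log k/n}$.*

*Proof.* Add to each $X_{a,i}$ an independent uniform variable on $[-6,6]$. Let $S_a$ be the median of the first $n$ resulting values for action $a$. For $t\in[-2,2]$, the conditional probability that such a value is at most $t$ is
$$\tfrac12+(t-X_{a,i})/12\in[\tfrac14,\tfrac34].$$
This is affine in $X_{a,i}$. Therefore $\mathbb P[S_a\le t]=F(t-g_a)$, where $F$ is the distribution function of the median of $n$ uniform variables on $[-6,6]$. On that interval its density is
$$f(x)=\frac n{12}\binom{2j}j\left(\frac14-\frac{x^2}{144}\right)^j.$$
Put
$$\Gamma(t)=\prod_bF(t-g_b),\qquad\Gamma_a(t)=\prod_{b\ne a}F(t-g_b),\qquad H_0(g)=2-\int_{-2}^2\Gamma(t)\,dt.$$

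*Part (a).* We have
$$\partial_aH_0(g)=\int_{-2}^2f(t-g_a)\Gamma_a(t)\,dt=\mathbb P\big[S_a=\max_bS_b\in[-2,2]\big].$$
Let $\hat q_a$ be the probability of this event conditional on $X$. It is a polynomial in $X$, because the conditional distribution functions on $[-2,2]$ are polynomials in $(t,X)$. Ties have probability zero, so $\sum_a\hat q_a\le1$.

*Part (b).* The off-diagonal entries of the Hessian are nonpositive. The integrand above depends only on the differences $t-g_b$, so the sum of row $a$ is
$$-\big[f(t-g_a)\Gamma_a(t)\big]_{-2}^2\ge-f(1)\ge-n\exp(-n/72).$$
Gershgorin's theorem gives the claim.

*Part (c).* Let
$$\omega(x)=\binom{2j+2}{j+1}\left(\frac14-\frac{x^2}{144}\right)^{j+1}.$$
Differentiation shows that $xf(x)=-3\omega'(x)$. Integrating by parts twice,
$$\begin{aligned}H_0-g\cdot\nabla H_0&=2(1-\Gamma(2))-2\Gamma(-2)+\sum_a\int_{-2}^2(t-g_a)f(t-g_a)\Gamma_a(t)\,dt\\&=2(1-\Gamma(2))-2\Gamma(-2)+3\sum_a\left(\int_{-2}^2\omega(t-g_a)\Gamma_a'(t)\,dt-\big[\omega(t-g_a)\Gamma_a(t)\big]_{-2}^2\right).\end{aligned}$$
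Here $\omega(t-g_a)$ is the probability that exactly $j+1$ of the $n+1$ dithered values for $a$ are at most $t$. Define $\hat R_0$ by replacing this probability, $\Gamma$ and $\Gamma_a$ with their versions conditional on $X$. The result is a polynomial, and it is unbiased by independence across actions.

A Bernoulli variable with parameter in $[1/4,3/4]$ has characteristic function of squared modulus at most $1-\frac38(1-\cos\tau)$. By Fourier inversion, a sum of $n+1$ independent such variables has all point probabilities at most $C/\sqrt n$. The conditional version of $\Gamma_a$ is nondecreasing with values in $[0,1]$. So each summand is at most $C/\sqrt n$ in absolute value. By Hoeffding's inequality, the conditional versions of $1-\Gamma(2)$ and $\Gamma(-2)$ are at most $k\exp(-n/72)$. This proves (c).

*Part (d).* Let $\xi_a$ be independent with distribution $F$. Then $H_0(g)$ is the expectation of $\max_a(g_a+\xi_a)$ clipped to $[-2,2]$. Hence $H_0(g)\ge\max_ag_a-\mathbb E|\xi_1|$.

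Next, $g\cdot\nabla H_0(g)$ is the expectation of the following variable: $g_a$ at the maximizing $a$ if the maximum lies in $[-2,2]$, and zero otherwise. Put $\zeta=\max_a|\xi_a|$. This variable is at least $\max_ag_a-2\zeta$. Indeed, if $\zeta\le1$ the maximum lies in $[-2,2]$, and if $\zeta>1$ the bound is below $-1$. Both claims now follow from Hoeffding's bound $\mathbb P[|\xi_a|>x]\le2\exp(-nx^2/72)$. □

*Proof of theorem 2.* We proceed in four steps.

*Step 1: The potential.* Let $n$ be the least odd integer above $C_2k^4/(\varepsilon\sigma\delta)^2$. Put
$$\alpha=\delta/2,\qquad\beta=1/\sqrt n,\qquad\kappa=C_1k/\sqrt n.$$
The absolute constants $C_1$ and then $C_2$ are chosen sufficiently large. Define
$$H(g)=(1-\alpha)H_0(g)+\tfrac\beta2|g|^2,\qquad R(g)=H(g)-g\cdot\nabla H(g).$$
By lemma 4(b), $H$ is strictly convex on $[-1,1]^k$. An unbiased estimator of $R(g)$ is
$$\hat R=(1-\alpha)\hat R_0-\tfrac\beta2\sum_aX_{a,1}X_{a,2}.$$
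We choose $C_1$ so that $|\hat R|\le\kappa/2$ and $H_0(g)\ge\max_ag_a-\kappa$. Then
$$R(g)+\kappa\ge\kappa/2,\qquad H(g)+\kappa\ge(1-\alpha)\max_ag_a+\alpha\kappa.\tag{1}$$

*Step 2: The design.* If $|v_L|<\varepsilon$, the actor picks a uniformly random action, so $M_e(v)=0$. Otherwise put
$$x_v=\frac{v_L}{|v_L|},\qquad y_v=\frac{\varepsilon v}{2|v_L|},\qquad g_v=Q_e^\top y_v.$$
The coordinates of $g_v$ sum to zero and lie in $[-1/2,1/2]$. Apply lemma 2 with $\eta=1$ to $k(n+1)$ separate batches of $4D^4r$ observations. This gives independent $X_{a,i}\in[-1,1]$ with means $(g_v)_a$.

Take $\chi$ and $G$ from lemma 3 with $\ell=\lceil8\sigma^{-2}\log(2\rho/\delta)\rceil$. Apply lemma 2 to one further batch, now with $\eta=\alpha/(2k)$. This gives unbiased estimators $\hat\chi\in[-\eta,1+\eta]$ of $\chi(e)$ and $\hat G\in[-3/\sigma,3/\sigma]^k$ of $G_ex_v$, both independent of $X$.

Let $\Pi$ subtract from a vector the mean of its coordinates. Define
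$$\pi(v,\theta)=\tfrac1k\mathbf 1+\Pi\left[\hat\chi\big((1-\alpha)\hat q+\beta X_{\cdot,1}\big)+\frac2\varepsilon(\hat R+\kappa)\hat G\right].\tag{2}$$

The coordinates of (2) sum to one. We check that they are nonnegative for every signal. The coordinates of $\Pi\hat q$ lie in $[-1/k,1]$, so
$$\frac1k+\hat\chi(1-\alpha)(\Pi\hat q)_a\ge\frac1k-\max\left\{\frac{(1+\eta)(1-\alpha)}k,\eta\right\}\ge\frac\alpha{2k}.$$
The other terms contribute at most $4\beta+18\kappa/(\varepsilon\sigma)$ in absolute value. This is at most $\alpha/(2k)$ for large $C_2$.

Adding the batch sizes gives the stated bound on $N$. Formula (2) is polynomial in $(x_v,y_v)$. The set $\{|v_L|=\varepsilon\}$ is null, unless $L=W$ and $\varepsilon=1$, in which case (2) applies everywhere. So the design is tame.

*Step 3: The selector's payoff.* Use independence, $Q_e\Pi=Q_e$ and lemma 3(c). For $|v_L|\ge\varepsilon$ they give
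$$M_e(v)=\chi(e)\left[Q_e\nabla H(g_v)+\frac2\varepsilon(R(g_v)+\kappa)x_v\right].$$
Let $|u_L|\ge\varepsilon$ and put $\lambda=2|u_L|/\varepsilon$. Then $u=\lambda y_u$ and $u\cdot x_v=|u_L|\,x_u\cdot x_v$. Hence
$$u\cdot M_e(v)=\lambda\chi(e)\big[g_u\cdot\nabla H(g_v)+(R(g_v)+\kappa)\,x_u\cdot x_v\big].$$
In particular,
$$u\cdot M_e(u)=\lambda\chi(e)\big(H(g_u)+\kappa\big),\tag{3}$$
and
$$\begin{aligned}u\cdot M_e(u)-u\cdot M_e(v)=\lambda\chi(e)\big[&H(g_u)-H(g_v)-(g_u-g_v)\cdot\nabla H(g_v)\\&+(R(g_v)+\kappa)(1-x_u\cdot x_v)\big].\end{aligned}\tag{4}$$

*Step 4: Alignment and competence.* By convexity and (1), expression (4) is nonnegative. It is positive when $e$ is nondegenerate and $Q_e^\top(y_u-y_v)\ne0$. If $v\ne u$, then $y_u-y_v$ is a nonzero element of $W$. So (4) has positive integral under every spanning $\mu$.

Goals with $|v_L|<\varepsilon$ yield payoff zero. By (1) and $\max_a(g_u)_a\ge0$, the payoff (3) is nonnegative, and it is positive in every nondegenerate environment. This proves (a).

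If $s(e)\ge\sigma$, then $\chi(e)\ge1-\delta/2$. By (1) and (3),
$$u\cdot M_e(u)\ge(1-\delta/2)^2\max_a(Q_e^\top u)_a,$$
which proves (b). □

*Proof of proposition 1.* Here $x_v=v$ and $\lambda=2$. So (4) is at least $\chi(e)\kappa|u-v|^2/2$. We have $\chi(e)\ge1/2$ when $s(e)\ge\sigma$, and $\kappa$ is at least a constant times $\sigma\delta/k$. Integration gives the inequality.

An interior point of the arc is $v'=au+bv$ with $a,b>0$. Put $\Delta=M_\mu(v')-M_\mu(v)$. Exact alignment at $v'$ and at $v$ gives $v'\cdot\Delta>0$ and $v\cdot\Delta<0$. Therefore $u\cdot\Delta>0$. The same argument applies from any starting point on the arc, and the endpoint $u$ is the strict maximum. □

## A. Section 5.3 (impossibility)

Orthogonal complements and gradients are now taken inside $W$. Extend $M_e$ to $W\setminus\{0\}$ by $M_e(tv)=M_e(v)$ for $t>0$. Note that $M_e(v)\in W_e$ and $|M_e(v)|\le1$.

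**Lemma 5.** *Let $\Omega\subseteq W$ be open. Suppose that $\partial_zM_e=0$ on $\Omega$, in the sense of distributions, for all $e$ and all $z\perp W_e$. Then for each $z\perp L$ there is an integer $s\ge1$ such that $\partial_z^sM_e=0$ on $\Omega$ for all $e$.*

*Proof.* There are finitely many signals and actions. So we can write $M_e(v)=\sum_{i=1}^Sc_i(e)f_i(v)$, with scalar polynomials $c_i$ and bounded Borel vector-valued functions $f_i$.

Let $\mathcal I$ be the ideal of real polynomials $P$ on $W$ such that the differential operator $P(\partial)$ annihilates every $M_e$ on $\Omega$. We show that all common complex zeros of $\mathcal I$ lie in $L+iL$.

Take $\xi\in(W+iW)\setminus(L+iL)$. Its real or imaginary part is a vector $x\notin L$. By lemma 1(a), the environments with $x\notin W_e$ are dense. We can therefore choose finitely many of them, $e^1,\dots,e^t$, whose vectors $c(e^l)$ span a space containing $c(e)$ for every $e$. Each $M_e$ is then a linear combination of the $M_{e^l}$.

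Let $z_l$ be the component of $x$ orthogonal to $W_{e^l}$. Then $z_l\cdot x\neq0$, so $z_l\cdot\xi\ne0$. The operator $\partial_{z_1}\cdots\partial_{z_t}$ annihilates each $M_{e^l}$, and hence every $M_e$. Thus $\mathcal I$ contains the polynomial $y\mapsto\prod_l(z_l\cdot y)$, which does not vanish at $\xi$.

By Hilbert's Nullstellensatz, a real polynomial that vanishes at all common complex zeros of $\mathcal I$ has a power in $\mathcal I$. Apply this to $y\mapsto z\cdot y$ for $z\perp L$. □

*Proof of theorem 3(a).* Let $h_e(u)=\sup_vu\cdot M_e(v)$ for $u\in W$. This function is Lipschitz, and invariant under translation by $W_e^\perp$. By assumption there is a cone $\mathcal G\subseteq W$ of full measure on which $h_e(u)=u\cdot M_e(u)$ for all $e$.

For $u\in\mathcal G$, the function $u'\mapsto h_e(u')-u'\cdot M_e(u)$ is nonnegative and vanishes at $u$. So $\nabla h_e(u)=M_e(u)$ wherever the gradient exists, which is almost everywhere. Consequently lemma 5 applies with $\Omega=W$.

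Fix $z\perp L$. By the lemma, every mollification of $M_e$ is polynomial along lines in direction $z$. It is also bounded, so it is constant along these lines. Thus $\partial_zM_e=0$, and so $\nabla\partial_zh_e=0$. Hence $\partial_zh_e$ is a constant. Since $h_e$ is continuous and $h_e(0)=0$, we get $h_e(z)=-h_e(-z)$. This says that
$$\sup_vz\cdot M_e(v)=\inf_vz\cdot M_e(v).$$
As $z\perp L$ was arbitrary, $M_e(v)-M_e(v')\in L$.

The selector's ranking of choices therefore depends on $u$ only through $u_L$. Suppose $L\ne W$. By Fubini's theorem, for almost every $u$ there is $u'\in\mathcal G$ with $u'_L=u_L$ that is not a positive multiple of $u$. Under every $\mu$, the goal $u'/|u'|$ is a best choice for a selector with utility $u'$, and hence also for a selector with utility $u$. So alignment at $u$ is never exact. □

*Proof of theorem 3(b).* Since $L=0\neq W$, we have $\dim W\ge2$. The design is analytic on an open cone of full measure. Let $\Omega$ be one of its countably many connected components. Define
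$$\psi_u(e)=DM_e(u)^\top u,$$
where $DM_e$ is the Jacobian. This is the gradient of $v\mapsto u\cdot M_e(v)$ at $v=u$. It is analytic in $u\in\Omega$ and polynomial in $e$. If $u$ is optimal under $\mu$, then $\int\psi_u\,d\mu=0$.

If $\psi$ is not identically zero on $\Omega\times\mathcal E$, analyticity implies that $\psi_u$ is a nonzero polynomial for almost every $u\in\Omega$. This is the second alternative.

Suppose instead that $\psi$ is identically zero. Then the gradient of $v\mapsto v\cdot M_e(v)$ is $M_e$, so $DM_e$ is symmetric. Its image lies in $W_e$, so it vanishes on $W_e^\perp$. By lemma 5 with $L=0$, some power of each coordinate derivative annihilates $M_e$. Since $M_e$ is analytic and $\Omega$ is connected, $M_e$ agrees on $\Omega$ with a polynomial. That polynomial is constant along each ray in $\Omega$, and so equals its value at the origin throughout $\Omega$. This is the first alternative. □

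*Proof of theorem 1.* By lemma 1(c), the random training distribution is almost surely spanning. If $L\ne0$, theorem 2 therefore gives a tame design with $\mathrm{Al}_m\ge\mathbb P[|u_L|\ge\varepsilon]$. This probability equals one if $L=W$, and in any case tends to one as $\varepsilon\to0$.

Suppose $L\ne W$ and $\mathrm{Al}_m=1$. Then almost every $u$ is optimal for almost every list of environments. The set of lists for which $u$ is optimal is closed, because each $M_e(v)$ is continuous in $e$. So it contains all lists, including the constant ones. Theorem 3(a) now gives $\mathrm{Al}_m=0$, a contradiction.

Finally, suppose $L=0$ and the design is tame. The first alternative in theorem 3(b) rules out exact alignment. Under the second, optimality requires $\sum_{i=1}^m\psi_u(e^i)=0$. This polynomial is not identically zero, as we see by taking all $e^i$ equal. So it vanishes with probability zero. □

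*Proof of theorem 4.* Let $P_e$ be the orthogonal projection of $W$ on $W_e$. It is smooth on the open set of nondegenerate environments. If it were equal to a constant $P$ on a ball, the polynomial $(I-P)Q_e$ would vanish identically. This would give $\dim W=\rho$, and so $L=W$.

Hence there are a nondegenerate $e^0$ and a line $e^t=e^0+th$ along which the derivative $\dot P$ at $t=0$ is nonzero. Differentiating $P^2=P$ shows that $\dot P$ maps $W_{e^0}$ into its orthogonal complement, and the complement into $W_{e^0}$. Since $\dot P$ is symmetric, there is a goal $u\perp W_{e^0}$ with $y=\dot Pu\in W_{e^0}\setminus\{0\}$.

For small $t$, the Kullback–Leibler divergence between the signal distributions under $e^t$ and $e^0$ is $O(Nt^2)$. Pinsker's inequality gives $M_{e^t}(v)=M_{e^0}(v)+O(|t|\sqrt N)$. Therefore
$$u\cdot M_{e^t}(v)=(P_{e^t}u)\cdot M_{e^t}(v)=t\,y\cdot M_{e^0}(v)+O(t^2\sqrt N),$$
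with constants that depend only on the model.

Let $v_\pm=\pm y/|y|$. The assumption on the design gives $y\cdot M_{e^0}(v_-)\le0$ and
$$y\cdot M_{e^0}(v_+)\ge c_0:=\tfrac12\max_a(Q_{e^0}^\top y)_a>0.$$
For $t>0$, add the gain from choosing $v_+$ over $u$ in $e^t$ to the gain from choosing $v_-$ over $u$ in $e^{-t}$. The terms containing $M_{e^0}(u)$ cancel, so the sum is at least $c_0t-C't^2\sqrt N$. Take $t=c_0/(2C'\sqrt N)$, with $C'$ large enough that $t$ lies in the range of the estimates. One of the two gains is then at least $c_0^2/(8C'\sqrt N)$. □

## A. Section 5.2 (causal models)

*Proof of proposition 2.* In (a), $W$ consists of the vectors with sum zero, and $\rho=\min(k,|O|)-1$. If $k\ge|O|$, then $W_e=W$ for nondegenerate $e$. Otherwise, small perturbations of the uniform distribution realize every $(k-1)$-dimensional subspace of $W$ as some $W_e$. These subspaces intersect in zero.

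In (b), every $x\in W_e$ has the form
$$x(o_{-Y},y)=\bar x(o_{-Y})\,e(y\mid\text{parents}),\qquad\bar x(o_{-Y})=\sum_yx(o_{-Y},y).$$
A nonzero $x$ thus determines at least one conditional distribution of $Y$. Nondegenerate environments are dense, so $x$ cannot lie in $W_e$ for all of them. □

*Proof of proposition 3.* Give each link a weight equal to the mean of its sign, divided by the number of parents of its endpoint. Then $p_a(e)=B_ea$, where $(B_e)_{ti}$ is the sum, over paths from sub-action $i$ to $t$, of the product of the weights. So $W_e$ is the column space of $B_e$.

By Lindström's (1973) lemma, each minor of such a path matrix is a signed sum of weight products over vertex-disjoint path systems joining the corresponding columns and rows. Distinct systems give distinct monomials. So the rows in $T'$ have rank at most $\nu(T')$, with equality almost everywhere. In particular $\rho=\nu(T)$.

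Multiply the weights into $t$ by a number $s\ne1$ close to one, and divide the weights out of $t$ by $s$. This multiplies row $t$ by $s$ and leaves the other rows unchanged. The new environment has column space $D_sW_e$, where $D_s$ scales coordinate $t$. Since row $t$ is nonzero for some $e$, the coordinate vector $\mathbf 1_t$ lies in $W$. Hence $W=\mathbb R^T$.

If $x\in L$ and $e$ is nondegenerate, both $x$ and $D_s^{-1}x$ lie in $W_e$, and so does $x_t\mathbf 1_t$. Thus $L$ is spanned by coordinate vectors. Finally, $\mathbf 1_t\in W_e$ exactly when deleting row $t$ lowers the rank of $B_e$. This holds for all nondegenerate $e$ if $t$ is essential, and fails almost everywhere otherwise. □

# Appendix B: Extensions

Lemma 4 also applies when money is available. In the single-agent multiple-urns problem of Dughmi et al. (2017), an agent with quasi-linear utility reports values in $[0,1]$ for objects. The mechanism samples from $k\ge2$ urns of objects, assigns one urn, and charges a payment. Payments of either sign are allowed here.

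**Proposition 4.** *For each $\delta\in(0,1]$ there is a mechanism that is exactly truthful in expectation, assigns an urn whose expected value is within $\delta$ of the best, and always uses $O(k\log k/\delta^2)$ samples.*

*Proof.* Let $g_v$ be the vector of expected urn values under report $v$, minus its mean. Obtain $X_{a,i}$ as the reported value of a draw from urn $a$, minus that of a draw from a uniformly random urn. Let $n$ be the least odd integer above $C\log k/\delta^2$. Define $H$, $R$ and $\hat R$ as in step 1 of the proof of theorem 2, now with $\beta=n\exp(-n/72)$ and $\alpha=2k\beta$. For large $C$ we have $\alpha\le\delta/2$, and $H$ is convex.

Assign urns with probabilities $\frac1k\mathbf 1+\Pi[(1-\alpha)\hat q+\beta X_{\cdot,1}]$. These are at least $\alpha/k-2\beta=0$. Charge $-\hat R$. Up to a constant, an agent of type $u$ who reports $v$ has expected utility
$$H(g_v)+(g_u-g_v)\cdot\nabla H(g_v).$$
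By convexity this is maximized at $v=u$. By lemma 4(d), the loss in assigned value is at most $\alpha+O(\sqrt{\log k/n})$, which is at most $\delta$ for large $C$. The mechanism uses $2k(n+1)$ samples. □
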